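# How rough can an estimable log-spectral density be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [12] obtained posterior concentration rates in the FEXP-model when the Fourier coefficients $\theta_j$ of the short-memory log-spectrum have Sobolev regularity $\beta>\frac12$. We determine how far such an assumption can be weakened for Gaussian time series of bounded variance. On an ellipsoid $\sum w_j\theta_j^2\le L$ with nondecreasing weights, the log-spectral density has a uniformly $L_2$-consistent estimator if and only if $\sum_{j\le N}1/w_j=O(\log^2N)$. On the rectangle $|\theta_j|\le A/j$, it has one if and only if $A<\pi/2$. On estimable ellipsoids with weights of at most polynomial growth we find the exact asymptotic minimax risk. A single untruncated FEXP-prior concentrates on all the estimable classes and adapts to every $\beta\ge\frac12$. On the other classes no prior achieves any rate.

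*Keywords:* Bayesian non-parametric, minimax risk, uniform consistency, long-memory time-series, FEXP-model, Toeplitz determinants

## 1. Introduction

Suppose that $X=(X_1,\dots,X_n)$ is a stretch of a centred stationary Gaussian sequence with spectral density $f_o=f_{d_o,\theta_o}$, where

$$f_{d,\theta}=e^{d\eta+g_\theta},\qquad g_\theta(\lambda)=\sum_{j\ge0}\theta_j\cos j\lambda,\qquad \eta(\lambda)=-2\log|1-e^{i\lambda}|=\sum_{j\ge1}\frac2j\cos j\lambda. \tag{1.1}$$

Here $d$ is the long-memory parameter and $e^{g_\theta}$ is the short-memory part. The loss, and the minimax risk on a class $\mathcal F$, are

$$l(f,f_o)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log f_o)^2d\lambda,\qquad R_n(\mathcal F)=\inf_{\hat f}\sup_{f_o\in\mathcal F}E_o\,l(\hat f,f_o).$$

Building on Rousseau et al. [11], Rousseau and Kruijer [12] (RK below) showed that FEXP-posteriors concentrate in $l$ at the rate $(n/\log n)^{-2\beta/(2\beta+1)}$ when $\theta_o$ lies in a Sobolev ball of regularity $\beta>\frac12$. Their priors are truncated to such a ball, and they leave open whether this is needed. Gao and Zhou [2] remove the logarithm for short-memory series with $\beta>\frac32$, also with a truncated prior. Sharp minimax constants for smooth spectral densities are studied by Golubev [4]. Golubev et al. [5] prove asymptotic equivalence to observing $\log f$ in white noise, for regularity above $\frac12$ and $f$ bounded away from zero.

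RK impose $\beta>\frac12$ to make the short-memory part bounded and continuous. Yet the loss only requires $\theta\in l_2$, and the term $\eta$ that their model contains is itself unbounded and has regularity $\beta$ only for $\beta<\frac12$. We therefore ask which conditions on $\theta_o$ make $\log f_o$ estimable at all.

In white noise every compact class is estimable, and the rate deteriorates continuously as $\beta$ decreases. We show that for time series there is an abrupt threshold, and we locate it exactly for ellipsoids and for the rectangles $|\theta_j|\le A/j$. It lies strictly beyond the point where boundedness is lost.

The obstruction consists of narrow peaks, which carry a fixed amount of variance while hardly changing $\log f$. Many such peaks together imitate a higher noise level. The general link between ill-posedness and discontinuity in a weak topology is known. Pötscher [10] uses it for $f(0)$ and $d$. Karlsson and Georgiou [8] show that, without structural assumptions, finitely many covariances localize a spectrum only in weakly continuous metrics. Our contribution is to find exactly when a regularity constraint permits this imitation, and to prove that estimation succeeds in all other cases.

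**Notation:**
We write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^\pi h$ and $\|h\|^2=\langle h^2\rangle$, and normalize measures and convolutions on the circle in the same way. For a point $x$ of the circle, $|x|$ is its distance to $0$. The matrix $T_n(h)$ has entries $\langle he^{i(a-b)\cdot}\rangle$, $1\le a,b\le n$, and $X$ has covariance $T_n(f_o)$. This differs from RK by a rescaling of $X$. For $u=\sum c_j\cos j\lambda$, $u_N$ is the sum over $j\le N$, and

$$|u|_*^2=\sum_j jc_j^2,\qquad \|u\|_w^2=\sum_j w_jc_j^2 .$$

## 2. Main results

Fix $t\in(0,\frac12)$, constants $L,A>0$, weights $1=w_0\le w_1\le\cdots$ tending to infinity, and a finite bound $V$ on the variance. Consider the classes

$$\mathcal F(w,L)=\Big\{f_{d,\theta}:\ |d|\le\tfrac12-t,\ \sum_jw_j\theta_j^2\le L,\ \langle f_{d,\theta}\rangle\le V\Big\},$$

$$\mathcal G(A)=\big\{f_{0,\theta}:\ |\theta_0|\le1,\ |\theta_j|\le A/j\ \ (j\ge1),\ \langle f_{0,\theta}\rangle\le V\big\}.$$

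We take $V>e^{\sqrt L}$ in the first case and $V>e$ in the second, so that the variance bound excludes no constant density. With $\sigma^2=2/n$, Pinsker's bound [9] for the ellipsoid is

$$r_n=\max\Big\{\rho(\tau):\ \tau_0^2+2\sum_{j\ge1}w_j\tau_j^2\le L\Big\},\qquad \rho(\tau)=\sum_{j\ge0}\frac{\sigma^2\tau_j^2}{\sigma^2+\tau_j^2}.$$

**Theorem 2.1.** *Consider the condition*

$$S_N:=\sum_{j=1}^N\frac1{w_j}=O(\log^2N),\qquad N\to\infty. \tag{2.1}$$

*(i) If (2.1) holds, then $R_n(\mathcal F(w,L))=O(n^{-1/2}\log n)$. If in addition $w_j$ grows at most polynomially, then $R_n(\mathcal F(w,L))\sim r_n$.*

*(ii) If (2.1) fails, then $R_n(\mathcal F(w,L))\ge L$ for every $n$, even if it is known that $d_o=0$.*

**Theorem 2.2.** *(i) If $A<\pi/2$, then $R_n(\mathcal G(A))\asymp n^{-1/2}$.*

*(ii) If $A\ge\pi/2$, then $R_n(\mathcal G(A))\ge1$ for every $n$.*

For the Bayesian result we use a random sieve prior $\pi$ on $(d,k,\theta)$ with no truncation. The parameter $d$ is uniform on $[-\frac12+t,\frac12-t]$ and independent of $(k,\theta)$. As in RK, $e^{-c_1k\log k}\le\pi_k(k)\le e^{-c_2k\log k}$ for large $k$. Given $k$, the coefficients $\theta_0,\dots,\theta_k$ are independent with $\theta_j\sim N(0,1/(1+j))$, and the others vanish.

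**Theorem 2.3.** *(i) Let $\mathcal F$ be a class from Theorem 2.1(i) or 2.2(i). There is a constant $C$ such that, with $\epsilon_n^2=n^{-1/2}(\log n)^C$ and any $M_n\to\infty$,*

$$\sup_{f_o\in\mathcal F}E_o\,\pi\big(l(f,f_o)\ge M_n\epsilon_n^2\mid X\big)\to0. \tag{2.2}$$

*(ii) If $w_j=(1+j)^{2\beta}$ with $\beta\ge\frac12$, then (2.2) holds on $\mathcal F(w,L)$ with $\epsilon_n^2=(n/\log n)^{-2\beta/(2\beta+1)}$.*

*(iii) Let $\mathcal F$ be a class from Theorem 2.1(ii) or 2.2(ii). For any priors $\pi_n$ and any positive $a_n\to0$, there is a fixed $f_o\in\mathcal F$ such that*

$$\liminf_{n\to\infty}E_o\,\pi_n\big(l(f,f_o)\le a_n\mid X\big)=0.$$

*The same holds for arbitrary estimators in place of posteriors.*

Sobolev balls are thus estimable exactly when $\beta\ge\frac12$, and at $\beta=\frac12$ the risk is asymptotic to $(2L/3n)^{1/2}$. The weights $w_j\sim j/(\log j)^\gamma$ give an estimable class exactly when $\gamma\le1$. By comparison, boundedness of the short-memory part requires $S_N=O(1)$, that is, $\gamma<-1$.

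When $d_o=0$, the bound $L$ in Theorem 2.1(ii) is the maximal risk of the guess $\hat f\equiv1$. The observations then do not reduce the minimax risk at all. The proof shows that the failure already concerns $\theta_0$, the logarithm of the one-step prediction variance.

The results also explain why $d$ has to be a separate parameter. The Cauchy–Schwarz inequality gives $(\sum_{J<j\le N}1/j)^2\le S_N\sum_{j>J}w_j/j^2$ for every $J$. Hence (2.1) fails for any ellipsoid that contains a nonzero multiple of $\eta$. Rectangles can absorb $d\eta$, whose coefficients are below $1/j$, but their estimability depends on the radius. The constant $\pi/2$ arises as the reciprocal of the mean of $|\cos|$.

Theorem 2.3(ii) shows that the rate of RK needs no truncation of the prior and extends to the smallest possible $\beta$. We do not recover their fixed constant in place of $M_n$, or their $n^{-3}$ bound on the posterior mass.

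## 3. Proofs of Theorems 2.1–2.3

We begin with the tools shared by the three proofs.

### 3.1. Notation and preliminary results

Constants $c,C$ may depend on the class, the prior and fixed tuning parameters, but not on $f_o$ or $n$. The symbol $\ell_n$ stands for a bound of the form $C(\log n)^C$, which may change from line to line. In asymptotic estimates $n$ is taken large enough.

Let $Q(u)^2$ be the supremum of $\sum_I(\operatorname{osc}_Iu)^2$ over finite families of non-overlapping arcs $I$. Both $Q$ and $|\cdot|_*$ are seminorms that do not increase under composition with a 1-Lipschitz function. For the second, this is because $|u|_*^2$ is a multiple of $\iint|u(x)-u(y)|^2|e^{ix}-e^{iy}|^{-2}dxdy$.

A trigonometric polynomial $P$ of degree at most $N$ satisfies $(\operatorname{osc}_IP)^2\le2\operatorname{osc}_I(P|P|)\le4\int_I|PP'|$. This gives the first of the following bounds, and the second follows by dyadic splitting and Cauchy–Schwarz:

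$$Q(P)^2\le CN\|P\|^2,\qquad \|u_N\|_\infty+Q(u_N)\le|\langle u\rangle|+C\sqrt{\log N}\,|u_N|_* . \tag{3.1}$$

If $\mathcal I_N$ is the partition of the circle into $N$ equal arcs starting at $0$, then

$$\sum_{I\in\mathcal I_N}\sup_Iu^2\le2N\|u\|^2+2Q(u)^2. \tag{3.2}$$

For nonincreasing $a_j\ge0$, summation by parts gives

$$\Big|\sum_{M<j\le N}a_j\cos jx\Big|\le\frac{\pi a_{M+1}}{|x|},\qquad \Big|\sum_{M<j\le N}\frac{\cos jx}j\Big|\le\log\frac1{|x|}+C. \tag{3.3}$$

We also need a taper. For $0<\epsilon\le\frac14$, let $\varphi$ be the convolution of $1_{[\epsilon/2,1-\epsilon/2]}$ with the uniform densities on $[-\epsilon/(4i^2),\epsilon/(4i^2)]$, $i\ge1$. Then $0\le\varphi\le1$, $\varphi$ is supported in $(0,1)$, and $\varphi=1$ on $[\epsilon,1-\epsilon]$. Keeping the first $c\sqrt{|x|}$ factors of its Fourier transform shows that the transform is $O(e^{-c\sqrt{|x|}})$. By Poisson summation,

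$$\Big|\sum_j\varphi(j/m)e^{ijx}\Big|\le Cm\,e^{-c\sqrt{m|x|}}. \tag{3.4}$$

For even $u$ with $u,e^u\in L_1$, put $\Phi(u)=\log\det T_n(e^u)$ and $\mathcal E(u)=\Phi(u)-n\langle u\rangle$. The first lemma collects consequences of classical results.

**Lemma 3.1.** *For every $n\ge1$:*

*(a) $\Phi$ and $\mathcal E$ are convex, and $0\le\mathcal E(u)\le|u|_*^2/4$;*

*(b) $\operatorname{tr}[T_n(e^u)^{-1}T_n(he^u)]\le\Phi(u+h)-\Phi(u)$ for bounded even $h$;*

*(c) $\mathcal E(d\eta+g)\le C(\log(n+1)+|g|_*^2)$ for $|d|\le\frac12-t$.*

*Proof.* Heine's formula writes $\det T_n(e^u)$ as the integral of $\exp\sum_{a\le n}u(\lambda_a)$ against a positive measure, so Hölder's inequality gives convexity. By Szegő's theorem,

$$\mathcal E(u)=-\sum_{j\ge1}\min(j,n)\log(1-\alpha_j^2),$$

where the $\alpha_j$ are the partial autocorrelations. By the strong Szegő theorem, this increases to $|u|_*^2/4$ as $n\to\infty$; see [1, 13]. This proves (a). The left side of (b) is the derivative of $\Phi$ in the direction $h$, so (b) follows from convexity.

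For (c), write $d\eta+g=(1-t)d'\eta+t(g/t)$, where $|d'|=|d|/(1-t)$ stays away from $\frac12$. The density $e^{d'\eta}$ has $\alpha_j=d'/(j-d')$ (Hosking [6]), so $\mathcal E(d'\eta)\le C\log(n+1)$. If $|g|_*<\infty$, then $e^{g/t}$ is integrable, by (a) with $n=1$ for the partial sums and Fatou's lemma. Now apply (a). ∎

The positive results rest on the following property, which confines strong peaks to a bounded number of locations. Call a class *tame* if there are $C$ and $p\in(1,2]$ such that each of its members $f=e^u$ satisfies, for all $N\ge2$,

$$\langle f\rangle+\|u\|\le C,\qquad \|u-u_N\|^2\le\frac{C\log^2N}N,\qquad \langle f^p1_{\Omega_N^c}\rangle\le N^C. \tag{3.5}$$

Here $\Omega_N$, which may depend on $f$, is a union of at most $C$ arcs of length at most $C/N$. We may take it symmetric and containing $0$ and $\pi$. The first two bounds give $|u_N|_*^2\le C\log^3N$, so (3.1) yields

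$$\|u_N\|_\infty+Q(u_N)+|u_N|_*\le C\log^2N. \tag{3.6}$$

**Lemma 3.2.** *The class $\mathcal F(w,L)$ is tame under (2.1), and $\mathcal G(A)$ is tame for $A<\pi/2$.*

*Proof.* The first two bounds in (3.5) are immediate, using $N/w_N\le S_N$ for the ellipsoid. For the third, it suffices to find $\alpha<1$ and $\Omega_N$ such that

$$u_M\le\alpha\log M+C\log N\quad\text{on }\Omega_N^c,\qquad\text{for all }M=2^BN,\ B\ge0. \tag{3.7}$$

Indeed, by Chebyshev's inequality, the part of $\Omega_N^c$ where $u>\alpha\log M+C\log N+1$ then has measure at most $CM^{-1}\log^2M$. Therefore

$$\langle f^p1_{\Omega_N^c}\rangle\le N^C\Big(1+\sum_{B\ge0}(2^BN)^{\alpha p-1}\log^2(2^BN)\Big),$$

which is the required bound when $\alpha p<1$.

*Ellipsoids.* Write $g=g_\theta$. For $b\ge1$ and $I\in\mathcal I_N$, put

$$P_b=g_{2^bN}-g_{2^{b-1}N},\qquad s_b=\frac{2^bN}{w_{2^{b-1}N}},\qquad e_I^2=\sum_{b\ge1}s_b^{-1}\sup_IP_b^2.$$

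By (3.1) and (3.2),

$$\sum_Ie_I^2\le C\sum_bw_{2^{b-1}N}\|P_b\|^2\le CL.$$

Monotonicity gives $2m/w_m\le4\sum_{m/2<j\le m}1/w_j$, so $\sum_{b\le B}s_b\le4S_M$. By Cauchy–Schwarz and (2.1), on $I$ we have

$$|g_M-g_N|\le2e_I\sqrt{S_M}\le C_1e_I\log M$$

for all $B$ simultaneously. Only boundedly many arcs have $C_1e_I>\frac12$. Let $\Omega_N$ be their union with $[-1/N,1/N]$. We have $|g_N|\le\sqrt{L(1+S_N)}\le C\log N$ everywhere, and $|\eta_M|\le C\log N$ off $\Omega_N$ by (3.3). This proves (3.7) with $\alpha=\frac12$.

*Rectangles.* Since $\langle|\cos|\rangle=2/\pi<1/A$, there is a polynomial $\sum_{r=0}^Rp_r\cos rx\ge|\cos x|$ with $\alpha:=Ap_0<1$. Thus

$$u_M(\lambda)\le C+\alpha\log M+A\sum_{r=1}^R|p_r|\Big|\sum_{j=1}^M\frac{\cos jr\lambda}j\Big|.$$

By (3.3), this gives (3.7) when $\Omega_N$ is the $1/N$-neighbourhood of the points $2\pi a/r$, $a\in\mathbb Z$, $r\le R$. ∎

The next lemma replaces a tame log-spectrum by more regular functions.

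**Lemma 3.3.** *Let $f=e^u$ belong to a tame class and put $\Omega=\Omega_n$. There are continuous even functions $v$ and $\bar u$, for both of which $\|\cdot\|_\infty+Q(\cdot)+|\cdot|_*\le\ell_n$, such that*

$$\|v-u\|^2\le\ell_n/n,\qquad \langle(f-e^v)_+1_{\Omega^c}\rangle\le n^{-2}\min e^v, \tag{3.8}$$

$$\langle\bar u-u\rangle\le\ell_n/n,\qquad T_n(f)\le T_n(e^{\bar u}). \tag{3.9}$$

*Proof.* Let $\Lambda=\|u_n\|_\infty+1\le C\log^2n$, $M=\lceil\exp(C_1\log^2n)\rceil$ and $v=\max(u_M,-\Lambda)$. The bounds on the size of $v$ follow from (3.6). Moreover,

$$0\le v-u_M\le|u_M-u_n|\,1\{|u_M-u_n|>1\},$$

so both $\|v-u\|^2$ and $\langle v-u\rangle$ are at most $\ell_n/n$. Next, $(f-e^v)_+\le f\min(1,|u-u_M|)$. Hölder's inequality, with conjugate exponent $p'\ge2$, gives

$$\langle(f-e^v)_+1_{\Omega^c}\rangle\le n^C\|u-u_M\|^{2/p'}\le n^{-2}e^{-\Lambda}$$

for $C_1$ large. This proves (3.8).

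Since $T_n(h)\le n\langle h\rangle I_n$ for $h\ge0$, we obtain $T_n(f)\le(1+1/n)T_n(e^v)+T_n(f1_\Omega)$. Take the taper with $\epsilon=\frac14$ and let $U(x)=\sum_j\varphi(\frac12+\frac j{4n})e^{ijx}$. Its coefficients equal one for $|j|\le n$, so $T_n(f1_\Omega)=T_n(U*(f1_\Omega))$.

Let $\delta=(\log n)^{C_2}/n$ with $C_2$ large. By (3.4), $|U*(f1_\Omega)|$ is at most $Cn$ everywhere, and at most $e^v/n$ at distance $\delta$ or more from $\Omega$. The matrix inequality in (3.9) therefore holds for

$$\bar u=v+\frac2n+b,\qquad b=(\|v\|_\infty+2\log n)\big(2-\operatorname{dist}(\cdot,\Omega)/\delta\big)_+ .$$

The function $b$ has height and total variation at most $\ell_n$, slope at most $\ell_n/\delta$, and support of measure at most $C\delta$. Hence $Q(b)\le\ell_n$, $|b|_*^2\le2\|b\|\|b'\|\le\ell_n$ and $\langle b\rangle\le\ell_n/n$. ∎

All the negative results come from the last lemma.

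**Lemma 3.4.** *Let $g$ be an even trigonometric polynomial and let $\kappa>0$. There are even trigonometric polynomials $s_i$ with $\langle s_i\rangle=0$ and $\|s_i\|\to0$ such that*

$$e^{g-\kappa+s_i}\to e^g\quad\text{weakly, as measures.}$$

*They can be chosen to have either of the following properties:*

*(a) $\|s_i\|_w\to0$, provided (2.1) fails;*

*(b) the $j$-th coefficient of $s_i$ is at most $\pi/(2j)$ in modulus, and vanishes for $j\le i$.*

*Proof.* Fix $\mu>0$ and $x=2\pi a/q\in(0,\pi)$, with $q$ an odd prime. We first construct a sequence of polynomials $s$ of the required kind such that

$$e^s\to1+\mu(\delta_x+\delta_{-x}). \tag{3.10}$$

As $s$ will be even, it is enough that $\langle e^s\rangle=1+2\mu$ and that $e^s\to1$ in $L_1$ outside each neighbourhood of $\pm x$.

For (a), let $N\to\infty$ along a subsequence on which $S_N/\log^2N\to\infty$. Put

$$G(\lambda)=\sum_{j=1}^N\frac{\cos j\lambda}{w_j},\qquad s(\lambda)=y\{G(\lambda-x)+G(\lambda+x)\}.$$

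Suppose $y=4\log N/S_N$. For $|\lambda-x|\le1/N$ we have $G(\lambda-x)\ge S_N/2$, while $G(\lambda+x)$ is bounded by (3.3). Hence $\langle e^s\rangle\ge cN$. By continuity, some smaller $y>0$ gives $\langle e^s\rangle=1+2\mu$. For this $y$,

$$\|s\|_w^2\le4y^2S_N\le64\log^2N/S_N\to0,$$

and $s\to0$ uniformly away from $\pm x$, again by (3.3).

For (b), expand the even $q$-periodic sequence $\varepsilon_j=\operatorname{sign}\cos jx$ as $\varepsilon_j=\sum_{r\bmod q}b_re^{ijrx}$. The $b_r$ are real, $\sum b_r^2=1$, and

$$b_{\pm1}=\frac1q\sum_{j=1}^q\Big|\cos\frac{2\pi j}q\Big|=\frac1{q\sin(\pi/2q)}>\frac2\pi.$$

For $r\ne\pm1$ it follows that $\frac\pi2|b_r|\le\frac\pi2(1-8/\pi^2)^{1/2}<0.7$. Put

$$s(\lambda)=y\sum_{M<j\le N}\frac{\varepsilon_j\cos j\lambda}j=y\sum_{r\bmod q}b_rG(\lambda-rx),\qquad G(\lambda)=\sum_{M<j\le N}\frac{\cos j\lambda}j.$$

Fix $M$ and take $y=\pi/2$. For $|\lambda-x|\le1/N$ we have $s\ge\frac\pi2b_1\log N-O(1)$. Since $\frac\pi2b_1>1$, we get $\langle e^s\rangle\to\infty$ as $N\to\infty$. For each $M$ we can thus choose $N$ and $y\in(0,\pi/2]$ with $\langle e^s\rangle=1+2\mu$.

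Now let $M\to\infty$. By (3.3), $s\to0$ pointwise off the points $rx$, and $e^s\le C\sum_r|\lambda-rx|^{-0.7}$ outside a fixed neighbourhood of $\pm x$. Dominated convergence gives (3.10).

Pairs of atoms can now be added one at a time. If $s'$ is an even polynomial already constructed, (3.10) with mass $\mu e^{-s'(x)}$ gives $e^{s'+s}\to e^{s'}+\mu(\delta_x+\delta_{-x})$. In case (b) we take $M>\deg s'$, which preserves the coefficient bound. Weak convergence of finite positive measures on the circle is metrizable. A diagonal argument therefore produces every limit $1+\nu$, where $\nu$ is a finite sum of such pairs.

These measures $\nu$ approximate the constant density $e^\kappa-1$. A second diagonal argument gives $e^{s_i}\to e^\kappa$, and we multiply by the continuous function $e^{g-\kappa}$. ∎

For fixed $n$, the convergence in Lemma 3.4 implies convergence of the covariance matrices to a nonsingular limit. The laws of $X$ then converge in total variation.

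### 3.2. Proof of Theorems 2.1 and 2.2

**Parts (ii).** Suppose (2.1) fails and let $0<a<\sqrt L$. Apply Lemma 3.4(a) with the constant $g=\sqrt L$ and $\kappa=\sqrt L+a$. Both $e^{\sqrt L}$ and, for large $i$, $e^{-a+s_i}$ belong to $\mathcal F(w,L)$ with $d=0$. The total variation distance between the two laws of $X$ tends to zero as $i\to\infty$.

For any estimator, put $z=\langle\log\hat f\rangle$. The two losses add up to at least

$$(z-\sqrt L)^2+(z+a)^2\ge\tfrac12(\sqrt L+a)^2.$$

Hence $R_n\ge\frac14(\sqrt L+a)^2$, and we let $a\uparrow\sqrt L$. For $\mathcal G(A)$, use Lemma 3.4(b) and replace $L$ by $1$.

**Upper bounds.** We use a tapered and pooled log-periodogram, in the spirit of [7], and compare it with that of white noise, as in Bartlett's classical decomposition. Fix a taper $\varphi$ and an integer $q\ge5$. Let $m=\lfloor n/q\rfloor$ and $H_r=\sum_j\varphi(j/m)^r$. Define $J(\lambda)\in\mathbb C^q$ and $Y(\lambda)$ by

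$$J_a(\lambda)=H_2^{-1/2}\sum_{j=1}^m\varphi(j/m)X_{am+j}e^{-ij\lambda}\quad(0\le a<q),\qquad Y=\log|J|^2-\psi(q),$$

where $\psi$ is the digamma function. We claim that, uniformly over $f_o=e^u$ in a tame class,

$$Y=u+\xi+\Delta,\qquad E\|\Delta\|^2\le\frac{\ell_n}n,\qquad E\langle\xi h\rangle^2\le\frac{2\psi'(q)H_4}{H_2^2}\|h\|^2, \tag{3.11}$$

for a centred even process $\xi$ and all even $h\in L_2$. It suffices to work on $(0,\pi)$.

Let $W$ be a circular complex Gaussian white noise on $(-\pi,\pi)$ with intensity $dx/2\pi$. We may assume that $X_j=2\operatorname{Re}\int_0^\pi e^{ijx}\sqrt{f_o}\,dW$. Define $Z(\lambda)$ as $J(\lambda)$, but with $X_j$ replaced by the independent standard complex Gaussian variables $\int_{-\pi}^\pi e^{ijx}dW$. Put $\xi=\log|Z|^2-\psi(q)$.

Since $|Z(\lambda)|^2$ has the Gamma$(q)$ law, $\xi(\lambda)$ is centred with variance $\psi'(q)$. The pairs $(Z_a(\lambda),Z_a(\lambda'))$ are independent over $a$, with correlation $\varrho(\lambda-\lambda')$, where $\varrho(x)=H_2^{-1}\sum_j\varphi(j/m)^2e^{-ijx}$. The function $\log|z|^2$ is invariant under phase changes, and in particular its Hermite expansion has no linear term. Mehler's formula therefore gives

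$$|\operatorname{Cov}(\xi(\lambda),\xi(\lambda'))|\le\psi'(q)|\varrho(\lambda-\lambda')|^2.$$

As $\langle|\varrho|^2\rangle=H_4/H_2^2$, Schur's test gives the last bound in (3.11).

Take $v$ and $\Omega$ from Lemma 3.3, and put $D=e^{-v/2}J-Z$. Then

$$\Delta=v-u+\Delta_0,\qquad \Delta_0=\log\big(|Z+D|^2/|Z|^2\big),$$

and by (3.8) it remains to bound $\Delta_0$.

We start with a crude bound. Let $K(x)=H_2^{-1}|\sum_j\varphi(j/m)e^{ijx}|^2$, a nonnegative polynomial of degree less than $n$ with mean one. Each $J_a(\lambda)$ has variance $\gamma=K*f_o(\lambda)\le Cn$. By Jensen's inequality and (3.6),

$$\log\gamma\ge K*u(\lambda)=K*u_n(\lambda)\ge-\ell_n.$$

The moments of $\log(|J|^2/\gamma)$ are bounded, because $E|J|^2=q\gamma$ and the real or imaginary part of $J_0$ is Gaussian with variance at least $\gamma/2$. Hence

$$E\Delta_0(\lambda)^4\le\ell_n\qquad\text{for all }\lambda. \tag{3.12}$$

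By (3.4), we can choose $\delta=(\log n)^{C_1}/n$ so that $K(x)\le n^{-1}e^{-\|v\|_\infty}$ for $|x|\ge\delta$. Let $\omega(\lambda)$ be the oscillation of $v$ on $[\lambda-\delta,\lambda+\delta]$. A partition of the circle into arcs of length between $\delta$ and $2\delta$ shows that

$$\langle\omega^2\rangle\le C\delta Q(v)^2\le\ell_n/n.$$

Call $\lambda\in(0,\pi)$ *good* if $\omega(\lambda)\le1$ and $\operatorname{dist}(\lambda,\Omega)>\delta$. The other points form a set of measure at most $\ell_n/n$, so by (3.12) they contribute at most $\ell_n/n$ to $E\|\Delta_0\|^2$.

The white noise representation gives

$$E|D_a(\lambda)|^2=\int_0^\pi K(x-\lambda)\big(e^{(u(x)-v(\lambda))/2}-1\big)^2\frac{dx}{2\pi}+\int_{-\pi}^0K(x-\lambda)\big(e^{u(x)-v(\lambda)}+1\big)\frac{dx}{2\pi}.$$

Let $\lambda$ be good. The range $|x-\lambda|>\delta$, which includes the whole second integral, contributes $O(1/n)$. On the remaining range, use $|v(x)-v(\lambda)|\le\omega(\lambda)\le1$ and $(e^{z/2}-1)^2\le z^2+(e^z-1)_+$. This yields

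$$E|D(\lambda)|^2\le C\{\omega(\lambda)^2+K*\chi(\lambda)+n^{-1}\},\qquad \chi=(u-v)^2+(e^{u-v}-1)_+1_{\Omega^c}.$$

By (3.8), the integral of the right side is at most $\ell_n/n$.

Since $D$ is Gaussian and $E|Z|^{-8}<\infty$ for $q\ge5$, we have $E(|D|/|Z|)^4\le C(E|D|^2)^2$. On the event $|D|\le|Z|/2$ we have $|\Delta_0|\le4|D|/|Z|$. The complementary event has probability at most $C(E|D|^2)^2$, and there we use Cauchy–Schwarz and (3.12). Thus $E\Delta_0(\lambda)^2\le\ell_nE|D(\lambda)|^2$. Integrating over the good points proves (3.11).

Recall that $q\psi'(q)\to1$ as $q\to\infty$, that $H_4\le H_2$, and that $H_2\ge(1-2\epsilon)m-1$. Given any $\zeta>1$, we can therefore fix $q$ and $\epsilon$ so that the last constant in (3.11) is at most $\zeta\sigma^2$. Let $\Gamma$ be a finite-rank operator on even functions, with operator norm at most $2$ and Hilbert–Schmidt norm $|\Gamma|$. Then

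$$\big(E\|\Gamma Y-u\|^2\big)^{1/2}\le\big(\|u-\Gamma u\|^2+\zeta\sigma^2|\Gamma|^2\big)^{1/2}+(\ell_n/n)^{1/2}. \tag{3.13}$$

By Lemma 3.2, this applies to both classes. Projection on the frequencies up to $\sqrt n\log n$ gives the bound $O(n^{-1/2}\log n)$ in Theorem 2.1. Projection on those up to $\sqrt n$ gives $O(n^{-1/2})$ in Theorem 2.2.

For the sharp constant we use Pinsker's identity [9]. It states that some finite-rank $\Gamma_0$, diagonal in the cosine basis with entries in $[0,1]$, satisfies

$$\sup_{\|g\|_w^2\le L}\|g-\Gamma_0g\|^2+\sigma^2|\Gamma_0|^2=r_n.$$

Let $\Pi$ be the orthogonal projection on the line spanned by $(I-\Gamma_0)\eta$, and put $\Gamma=\Gamma_0+\Pi(I-\Gamma_0)$. Then $I-\Gamma=(I-\Pi)(I-\Gamma_0)$ annihilates $\eta$, and $|\Gamma|\le|\Gamma_0|+1$. So the right side of (3.13) is at most $(\zeta r_n)^{1/2}+(\ell_n/n)^{1/2}$.

If $w_j$ grows at most polynomially, the choice $\tau_j=\sigma1\{j\le n^c\}$ shows that $nr_n\ge n^c$ for some $c>0$. Hence $\limsup R_n/r_n\le\zeta$, and we let $\zeta\downarrow1$.

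**Lower bounds in parts (i).** Let $e_0=1$ and $e_j=\sqrt2\cos j\lambda$. Consider $f=e^u$ with $u=\sum_{j\le k}\vartheta_je_j$, $k=\lfloor n/\log n\rfloor$ and $\|u\|\le1$.

The matrix $T_n(f)^{-1}T_n(hf)$ represents multiplication by $h$ in $L_2(f)$, compressed to the polynomials in $e^{i\lambda}$ of degree less than $n$. The square of a compression is at most the compression of the square. By Lemma 3.1, the Fisher information for $\vartheta_j$ is therefore

$$\tfrac12\operatorname{tr}\big[(T_n(f)^{-1}T_n(e_jf))^2\big]\le\tfrac12\operatorname{tr}\big[T_n(f)^{-1}T_n(e_j^2f)\big]\le\frac n2+\frac18|u+e_j^2|_*^2\le\frac n2+Ck. \tag{3.14}$$

Fix a small $\epsilon>0$. Let $\vartheta_j=\tau_jz_j$, where the $z_j$ are i.i.d. with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\epsilon$. Suppose that $\tau_j^2\le\sigma^2/\epsilon$ and $\rho(\tau)\to0$. Then $\sum\tau_j^2\le C\rho(\tau)\to0$, so (3.14) holds on the support of this prior.

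The van Trees inequality [3] bounds the Bayes quadratic risk from below by the reciprocal of the sum of the Fisher informations of the data and the prior. Applied to each coordinate given the others, it shows that the Bayes risk is at least $(1-2\epsilon)\rho(\tau)$.

We may project any estimator on the support of the prior, after which its loss is at most $C\rho(\tau)$. Consequently $R_n\ge(1-3\epsilon)\rho(\tau)$, provided the prior probability of the class tends to one. The variance constraint does hold with probability tending to one: the bounds $1\le Ee^{au(\lambda)}\le\exp(C\sum\tau_j^2)$ for $a=1,2$ give $E\|f-1\|^2\to0$.

For $\mathcal G(A)$, take $\tau_j=cn^{-1/2}1\{j\le\sqrt n\}$ with $c$ small. The coefficient constraints then hold surely, and $\rho(\tau)\asymp n^{-1/2}$.

For $\mathcal F(w,L)$, start from the maximizer defining $r_n$ and replace $\tau_j^2$ by $(1-\epsilon)\min(\tau_j^2,\sigma^2/\epsilon)$. This multiplies $\rho$ by at least $(1-\epsilon)/(1+\epsilon)$. Then set $\tau_j=0$ if $j>k$ or $w_j\tau_j^2>1/\log n$. This lowers $\rho$ by at most

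$$L/w_k+\sigma^2L\log n\le\ell_n/n=o(r_n).$$

Under the resulting prior, $\|u\|_w^2$ has mean at most $(1-\epsilon)L$ and variance $O(1/\log n)$. The class therefore has prior probability tending to one, and letting $\epsilon\downarrow0$ completes the proof. ∎

### 3.3. Proof of Theorem 2.3

We treat (i) and (ii) together. Write $u=\log f_o=d_o\eta+g$. Let $\mathcal L(v)$ be the likelihood ratio of $e^v$ to $f_o$, and put $KL(v)=-E_o\log\mathcal L(v)$ and $D_n=\int\mathcal L\,d\pi$. Set

- $k=\lfloor\sqrt n\rfloor$ and $x_n=\sqrt n(\log n)^{C_1}$ in case (i), with $C_1\ge2$ large;
- $k=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and $x_n=k\log n$ in case (ii).

We prove (2.2) with

$$\epsilon_n^2=\frac{x_n}n\Big(1+\frac{x_n^2}{n\log n}\Big),$$

which has the stated order in both cases. We will use the bound

$$T_n(e^{d\eta+h})\ge cn^{-1}e^{-\|h\|_\infty}I_n,\qquad |d|\le\tfrac12. \tag{3.15}$$

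It holds because $e^{d\eta}\ge c|\lambda|$, and because a polynomial in $e^{i\lambda}$ of degree less than $n$ has at most a fraction $1/\pi$ of its squared norm in $|\lambda|<1/n$.

**Approximation.** Suppose that $T_n(f_o)\le T_n(e^{\bar u})$ and that $z=\bar u-v$ is bounded. Since

$$2KL(v)=\operatorname{tr}[T_n(e^v)^{-1}T_n(f_o)]-n+\Phi(v)-\Phi(u),$$

Lemma 3.1(a) and (b), with $h=e^z-1$, give

$$2KL(v)\le n\langle e^z-1-z\rangle+n\langle\bar u-u\rangle+\mathcal E(v+e^z-1). \tag{3.16}$$

We use this to find $v^*=d^*\eta+g^*$ with $\deg g^*\le k$, $\|g^*\|_\infty+|g^*|_*\le\ell_n$ and $KL(v^*)\le Cx_n$.

In case (i), take $\bar u$ from Lemma 3.3. For $I\in\mathcal I_k$, let $\lambda_I$ be its midpoint and $y_I=\sup_I|\bar u-\bar u_k|$. By (3.1) and (3.2), $\sum_Iy_I^2\le\ell_n$. Put $d^*=0$ and

$$v^*=\bar u_k+3\sum_Iy_IF(\cdot-\lambda_I),\qquad F(x)=\Big(\frac{\sin(kx/2)}{k\sin(x/2)}\Big)^2.$$

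We have $F\ge\frac13$ on $|x|\le\pi/k$, $\sum_IF(\cdot-\lambda_I)=1$ and $\langle F\rangle=1/k$. Hence $v^*\ge\bar u$ and, by Jensen's inequality, $\|v^*-\bar u_k\|^2\le\ell_n/k$. It follows that $z\le0$, $\|z\|^2\le\ell_n/k$ and $|v^*|_*+|e^z-1|_*\le\ell_n$. Now (3.16) gives $KL(v^*)\le\ell_n\sqrt n\le x_n$.

In case (ii), $|g|_*^2\le L$. Lemma 3.1(c), with $n=1$ and $t/2$ in place of $t$, gives $\langle f_o^p\rangle\le C$ for some $p\in(1,2]$. Let $M$ be a large fixed power of $n$. The Hölder argument of Lemma 3.3 gives $\langle(f_o-e^{d_o\eta+g_M})_+\rangle\le n^{-4}$. As $\|g_M\|_\infty\le C\sqrt{\log n}$, (3.15) allows us to take

$$\bar u=d_o\eta+g_M+1/n,\qquad v^*=d_o\eta+g_k+1/n,\qquad z=g_M-g_k.$$

Here $|e^z-1|_*\le e^{\|z\|_\infty}|z|_*=n^{o(1)}$, so the last term of (3.16) is $o(x_n)$. For $B\ge0$, Cauchy–Schwarz gives $|z_{2^Bk}|\le\sqrt{LB}$. By Chebyshev's inequality, the set $\{|z|>\sqrt{LB}+1\}$ thus has measure at most $L(2^Bk)^{-2\beta}$. Summing over $B$ gives $\langle e^z-1-z\rangle\le Ck^{-2\beta}$, and so $KL(v^*)\le Cx_n$.

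**The denominator.** Call two points $v=d\eta+h$ and $v'=d'\eta+h'$ of the model *adjacent* if

$$\|h\|_\infty,\|h'\|_\infty\le n,\qquad |d-d'|\le n^{-4},\qquad \|h-h'\|_\infty\le n^{-2}.$$

Then $|v-v'|\le Cn^{-2}$ for $|\lambda|\ge e^{-n^2}$. The remaining arc contributes at most $Cne^{n-2tn^2}I_n$ to either covariance matrix, which is negligible by (3.15). Thus $e^{-1/n}T_n(e^v)\le T_n(e^{v'})\le e^{1/n}T_n(e^v)$. Comparing the Gaussian densities gives

$$e^{-1}\mathcal L(v-1/n)\le\mathcal L(v')\le e\,\mathcal L(v+1/n). \tag{3.17}$$

The points of degree $k$ whose coefficients are within $n^{-3}$ of those of $g^*+1/n$, and for which $|d-d^*|\le n^{-4}$, are adjacent to $v^*+1/n$. They have prior mass at least $e^{-Ck\log n-\ell_n}$. Hence $D_n\ge e^{-Cx_n}\mathcal L(v^*)$. Since $E_o(\log\mathcal L(v^*))_-\le KL(v^*)+1$, Markov's inequality shows that for each $\gamma>0$ there is $C_2$ with

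$$P_o(D_n<e^{-C_2x_n})\le\gamma. \tag{3.18}$$

**The numerator.** Let $\mathcal S$ be the part of the model with degree at most $k_1=\lceil C_3x_n/\log n\rceil$ and $\sum(1+j)\theta_j^2\le C_3x_n$. For $C_3$ large, the tails of $\pi_k$ and of the chi-squared law give $\pi(\mathcal S^c)\le e^{-(C_2+1)x_n}$. A grid divides $\mathcal S$ into at most $e^{Cx_n}$ cells, within each of which all points are adjacent.

Let $v-1/n\in\mathcal S$. Then $\mathcal E(v)\le Cx_n$ by Lemma 3.1(c), and $\mathcal E(u)\le\ell_n$ by (3.9). Put $\Psi(x)=\min(x^2,|x|)$. The formula for the Hellinger affinity of two Gaussian laws and Lemma 3.1(a) give

$$\begin{aligned}-\log E_o\mathcal L(v)^{1/2}&=\tfrac12\log\det T_n\Big(\frac{e^u+e^v}2\Big)-\tfrac14\Phi(u)-\tfrac14\Phi(v)\\&\ge\frac n2\Big\langle\log\cosh\frac{v-u}2\Big\rangle-Cx_n\ \ge\ cn\langle\Psi(v-u)\rangle-Cx_n.\end{aligned} \tag{3.19}$$

Write $v-u=h-y$ with $y=g-g_{k_1}$. In both cases $\|y\|^2\le Cx_n/n$, and $\Psi(h)\le4\Psi(v-u)+4y^2$.

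The function $h$ is the orthogonal sum of a polynomial of degree at most $k_1$ and a multiple of $\eta-\eta_{k_1}$. For each summand the $L_4$-norm is at most $Ck_1^{1/4}$ times the $L_2$-norm, by the Hausdorff–Young inequality. So $\langle h^4\rangle\le C_4k_1\|h\|^4$. For $a\ge1$ we have $x^2\le a\Psi(x)+x^4/a^2$, and the choice $a=\max(1,\sqrt{2C_4k_1}\|h\|)$ gives

$$\langle\Psi(h)\rangle\ge c\min\big(\|h\|^2,\|h\|/\sqrt{k_1}\big).$$

If $\|v-1/n-u\|\ge l_0\epsilon_n$ with $l_0$ large, the right side of (3.19) is therefore at least $(cl_0-C)x_n$, with $c,C$ independent of $l_0$.

Choose such a point $v-1/n$ in each cell that meets $\{l(f,f_o)\ge l_0^2\epsilon_n^2\}$. Following Walker [14], bound the posterior mass of each of these cells by its square root. By (3.17) and (3.18),

$$E_o\,\pi\big(l(f,f_o)\ge l_0^2\epsilon_n^2\mid X\big)\le\gamma+e^{-x_n}+e^{-(cl_0-C)x_n}.$$

For $l_0$ large the last two terms tend to zero, uniformly in $f_o$. Since $\gamma$ is arbitrary, (i) and (ii) follow.

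**Part (iii).** Let $\mathcal X$ be the set of log-densities $g_\theta$ with $f_{0,\theta}\in\mathcal F$. It is complete for the metric $\|u-u'\|+\langle|e^u-e^{u'}|\rangle$.

The Fejér means $F_N*u$ of $u\in\mathcal X$ lie in $\mathcal X$ and converge to $u$ in this metric, because $e^{F_N*u}\le F_N*e^u$ and the right side converges in $L_1$. Multiply these means by constants slightly less than one. This gives a dense set $\mathcal X_0$ of polynomials $g$ with $\langle e^g\rangle<V$, and with $\|g\|_w^2<L$ for the ellipsoid or $|\langle g\rangle|<1$ for the rectangle.

Let $E_u$ denote expectation under the spectral density $e^u$, and put

$$p_n(u)=E_u\,\pi_n\big(\|\log f-u\|^2\le a_n\mid X\big).$$

The law of $X$ depends continuously on $u$ in total variation, so $p_n$ is upper semicontinuous. The sets $\mathcal O_m=\bigcup_{n\ge m}\{p_n<2/m\}$ are therefore open. We show that they are dense.

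Take $g\in\mathcal X_0$ and $m$ distinct, arbitrarily small values of $\kappa>0$. For each of them, the functions $u^{\kappa,i}=g-\kappa+s_i$ of Lemma 3.4 lie in $\mathcal X$ for large $i$. Their distance to $g$ is $O(\kappa)+o(1)$ as $i\to\infty$, since

$$\langle|e^{u^{\kappa,i}}-e^g|\rangle=2\langle(e^g-e^{u^{\kappa,i}})_+\rangle+o(1)\le2e^{\|g\|_\infty}(\kappa+\|s_i\|)+o(1).$$

Choose $n\ge m$ such that $3\sqrt{a_n}$ is smaller than all gaps between the values of $\kappa$. For large $i$, the $m$ balls of $L_2$-radius $\sqrt{a_n}$ around the $u^{\kappa,i}$ are disjoint. The corresponding laws of $X$ are also at total variation distance less than $1/m$ from the law under $e^g$. One of the balls has expected posterior mass at most $1/m$ under $e^g$, so its centre belongs to $\mathcal O_m$.

By Baire's theorem, $\bigcap_m\mathcal O_m$ is dense in $\mathcal X$, and each of its elements satisfies $\liminf_np_n(u)=0$. We used only that $\pi_n(\cdot\mid X)$ is a Markov kernel, so the argument covers all estimators. ∎
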